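# Exact Convergence Rates and Minimax-Optimal Forecasts for Decentralized Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm can avoid solving a two-stage risk-averse distributionally robust optimization (DRO) problem by letting a forecasting team send one distribution to an operations team. Lin, Long, Nguyen and Qi showed that two-point forecasts drive the cost ratio to one when means grow as $k$ and standard deviations as $k^{s/2}$. They left the exact convergence rate open. We determine this rate and its optimal worst-case constant. For a spectral risk measure with standard risk coefficient $\alpha$, an explicit forecast has regret at most $(\kappa_\alpha+o(1))k^{s/2}L^\top\sigma$, where $L$ lists the largest revenues per unit of demand, $\sigma$ lists the base standard deviations, and
$$\kappa_\alpha=\frac{1+\alpha^2}{2(\sqrt{1+\alpha^2}+\alpha)}.$$
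The earlier structural condition on the demand matrix is not needed. For Conditional Value-at-Risk (CVaR), the forecast has at most two atoms and the bound holds at every scale without the $o(1)$ term. No forecasting mechanism achieves a smaller constant. Unless P = NP, neither does any polynomial-time algorithm that sees all the data. We also find the exact constant for CVaR under Wasserstein ambiguity.

## 1. Introduction

Firms usually buy capacity before they know demand and allocate it afterwards. When only part of the demand distribution is known, two-stage DRO protects the first decision against every plausible distribution. The resulting problems are NP-hard in general (Bertsimas et al. 2010). Exact methods rely on structure such as supermodularity (Long et al. 2024), on copositive programming (Hanasusanto and Kuhn 2018), or on generating dual extreme points (Qi and Yang 2026).

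Lin et al. (2024) proposed splitting the task. A forecasting team turns the ambiguity information into one distribution, and an operations team solves the corresponding stochastic program. Their main theorem shows that a family of two-point forecasts has limiting cost ratio one, provided each activity serves a single demand. The proof gives an error of order at most $k^{s/2-1}$. It does not show whether another forecast converges faster, which member of the family should be sent, or what is lost by decentralizing.

Two recent papers treat neighboring questions. Er and Liu (2025) ask when a corrected point forecast recovers the optimal decision under a known distribution. Lei et al. (2026) derive first-order sensitivities of two-stage Wasserstein problems. Our question is the best regret guarantee that a forecast, or any efficient method, can offer.

**Contributions.**

- We give a forecast whose regret constant is $\kappa_\alpha$ for every spectral risk measure with a square-integrable spectrum. Activities may serve several demands. The best constant obtained from the proof of Lin et al. is $\frac12+\alpha$, which is larger whenever $\alpha>0$.
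- We prove that no mechanism improves the rate $k^{s/2-1}$ or the constant $\kappa_\alpha$, however many atoms it uses. This bound is unconditional.
- We prove that improving $\kappa_\alpha$ in polynomial time implies P = NP, even with full access to the data. In this worst-case sense, decentralization loses nothing against efficient centralized planning.
- We obtain all three results for CVaR at level $\beta$ under Wasserstein ambiguity, with the constant $1/(4\sqrt\beta)$.

Several tools come from earlier work. The standardized spectrum in our forecast is the extremal distribution for linear losses (see Li 2018), and the quadratic majorants follow Scarf (1958). Hidden random partitions are a standard lower-bound device (e.g., Feige et al. 2011). Our reduction draws on the link between two-prover games and quadratic optimization (Feige and Lovász 1992, Bellare and Rogaway 1995), on long codes (Bellare et al. 1998), and on membership comparability (Beigel et al. 1995, Ogihara 1995).

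Section 2 states the model, and Section 3 refines the forecaster's problem. Sections 4 and 5 treat moment and Wasserstein ambiguity. Section 6 concludes. Technical proofs are in the appendix.

**Notations.** Vector inequalities and the operations $a^+=\max\{a,0\}$ and $a^-=(-a)^+$ act componentwise. We write $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, and $\|Y\|_2=(\mathbb E Y^2)^{1/2}$. For weights $w$, let $w(S)=\sum_{j\in S}w_j$. The variable $U$ is always uniform on $(0,1)$.

## 2. Preliminaries

We use the model of Lin et al. (2024). The firm chooses $x\in\mathcal X(b)=\{x\ge0:Gx\le b\}$ at cost $c^\top x$. Once demand $d\ge0$ is known, it incurs
$$g(x,d)=\min\{-p^\top y:\ y\ge0,\ Ay\le x,\ Hy\le d\}.$$
The data $b,c,p,A,H$ are nonnegative, and $G$ is an arbitrary real matrix.

Fix $s\in[1,2)$ and write $h=k^{s/2}$. The $k$-th problem has budget $kb$ and ambiguity set $\mathcal A_k$. Until Section 5, $\mathcal A_k$ consists of the distributions on the nonnegative orthant with mean $k\mu$ and marginal standard deviations at most $h\sigma$. For a risk measure $\varrho$, define
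$$\mathrm{Obj}_k(x)=c^\top x+\sup_{\mathbb P\in\mathcal A_k}\varrho_{\mathbb P}(g(x,\tilde d)),\qquad \mathrm{OPT}_k=\inf_{x\in\mathcal X(kb)}\mathrm{Obj}_k(x).$$
The *regret* of $x$ is $\mathrm{Reg}_k(x)=\mathrm{Obj}_k(x)-\mathrm{OPT}_k$. All instances satisfy the following assumption.

**Assumption 1 (Model parameters).** The matrix $H$ has no zero column, $\mu>0$, and $V_0:=\min_{x\in\mathcal X(b)}\{c^\top x+g(x,\mu)\}<0$.

Lin et al. require exactly one nonzero entry in each column of $H$. The condition $\mu>0$ is harmless, because a demand with mean zero can be deleted along with the activities that use it.

Let $L_i=\max\{p_j/H_{ij}:H_{ij}>0\}$, with $L_i=0$ for a zero row.

**Lemma 1 (Demand sensitivity).** For $x\ge0$, the function $g(x,\cdot)$ has a convex, nonincreasing extension to all real vectors, and
$$g(x,d)\le g(x,d')+L^\top(d'-d)^+\quad\text{for all }d,d'.\tag{1}$$

**Assumption 2 (Risk measure).** We have $\varrho(Y)=\int_0^1\zeta(u)F_Y^{-1}(u)\,du$, where the spectrum $\zeta$ is nonnegative, nondecreasing and square-integrable, and $\int\zeta=1$.

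Put $r=\|\zeta(U)\|_2$ and $\alpha=\sqrt{r^2-1}$, so that $\kappa_\alpha=r^2(r-\alpha)/2$. By the rearrangement inequality, $\varrho(Y)$ is the maximum of $\mathbb E[\zeta(U)Y]$ over couplings of $U$ and $Y$. The maximum is attained when $Y$ is a nondecreasing function of $U$. Hence $\varrho$ is monotone, translation invariant, positively homogeneous and subadditive. Cauchy–Schwarz gives
$$\varrho(Y)\le\mathbb EY+\alpha\,\mathrm{sd}(Y),\qquad|\varrho(Y)|\le r\|Y\|_2.\tag{2}$$
The number $\alpha$ is the *standard risk coefficient*, the largest risk of a variable with mean zero and variance one.

For $\mathrm{CVaR}_\beta$ with $\beta\in(0,1]$, the spectrum equals $1/\beta$ on $(1-\beta,1)$ and zero elsewhere, so $r^2=1/\beta$. The case $\beta=1$ is the expectation.

## 3. Decentralization and Second-Order Mechanism Design

A *mechanism* $M$ maps the information $(k\mu,h\sigma)$ to a distribution $\mathbb Q$ on the nonnegative orthant. The operations team minimizes
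$$F_{\mathbb Q}(x)=c^\top x+\varrho_{\mathbb Q}(g(x,\tilde d))$$
over $\mathcal X(kb)$. We call any minimizer $x^{(k)}$ an *induced decision*. Our results hold under every tie-breaking rule.

Lin et al. evaluate $M$ by the limit of $\mathrm{Obj}_k(x^{(k)})/\mathrm{OPT}_k$. The next proposition recovers their main theorem without the column condition on $H$.

**Proposition 1 (First-order optimality).** Let $\varrho$ be any law-invariant, monotone, translation-invariant and positively homogeneous risk measure with standard risk coefficient $\alpha\in[0,\infty)$. Then $\mathrm{OPT}_k=kV_0+O(h)$. If $\mathbb Q$ is supported in a box $[\underline d,\overline d]$ containing $k\mu$, every induced decision satisfies
$$\mathrm{Reg}_k(x^{(k)})\le(\tfrac12+\alpha)hL^\top\sigma+L^\top(\overline d-\underline d).$$

Thus every forecast within distance $o(k)$ of the mean has limiting ratio one. To rank such forecasts, we let the forecaster minimize the second-order score
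$$\mathcal C(M)=\sup_{\text{instances}}\limsup_{k\to\infty}\frac{\mathrm{Reg}_k(x^{(k)})}{k^{s/2}L^\top\sigma}
=\sup_{\text{instances}}\frac{|V_0|}{L^\top\sigma}\limsup_{k\to\infty}k^{1-s/2}\Big(1-\frac{\mathrm{Obj}_k(x^{(k)})}{\mathrm{OPT}_k}\Big).\tag{3}$$
The supremum ranges over instances of all dimensions with $L^\top\sigma>0$. The regret counts as infinite if no induced decision exists.

## 4. Minimax Mechanisms for Moment-Based Ambiguity Sets

### 4.1. A Minimax Mechanism

Let $\phi=(1-\zeta)/\alpha$, with $\phi=0$ if $\alpha=0$. The mechanism $M^\star$ communicates the law of $D^+$, where
$$D=k\mu+h\,\phi(U)\,\sigma.$$

**Theorem 1 (Exact rate and constant).** Suppose that Assumptions 1 and 2 hold.

(i) Induced decisions of $M^\star$ exist, and each satisfies
$$\mathrm{Reg}_k(x^{(k)})\le\kappa_\alpha k^{s/2}L^\top\sigma+e_k,\qquad e_k=o(k^{s/2}).$$
One can take $e_k=0$ for all $k$ under CVaR, and for all large $k$ when $\zeta$ is bounded. Consequently,
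$$\frac{\mathrm{Obj}_k(x^{(k)})}{\mathrm{OPT}_k}\ge1-\Big(\frac{\kappa_\alpha L^\top\sigma}{|V_0|}+o(1)\Big)k^{s/2-1}.$$

(ii) Every mechanism has $\mathcal C(M)\ge\kappa_\alpha$, even if (3) is restricted to instances with one nonzero entry per column of $H$.

Hence $\min_M\mathcal C(M)=\mathcal C(M^\star)=\kappa_\alpha$.

The forecast uses no prices, costs or constraint matrices. If $\zeta$ is a step function, it has at most one atom per step, and the operations team solves a linear program. For $\mathrm{CVaR}_\beta$ with $\beta<1$, it puts mass $\beta$ on
$$d_l=(k\mu-\alpha h\sigma)^+$$
and the remaining mass on $k\mu+h\sigma/\alpha$. When $\mu\ge\alpha\sigma$, this is the member $(\varsigma,\tau)=(\sigma,1-\beta)$ of the family of Lin et al., who choose these parameters by cross-validation.

Their proof gives its smallest constant for the expectation mechanism $M_0$, which reports $k\mu$. The bound is $(\frac12+\alpha)h\,p^\top W\sigma$ for a decision-rule matrix $W\ge0$ with $HW\le I$. Here $p^\top W\sigma\le L^\top\sigma$, with equality when $H=W=I$. The two constants compare as follows.

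| CVaR level $\beta$ | 1 | 0.5 | 0.1 | 0.05 | 0.01 |
|---|---|---|---|---|---|
| $\frac12+\alpha$ | 0.50 | 1.50 | 3.50 | 4.86 | 10.45 |
| $\kappa_\alpha$ | 0.50 | 0.41 | 0.81 | 1.13 | 2.51 |

A sharper analysis of $M_0$ cannot close this gap. Take one product with price $1$, cost $1-t$ and $\mu=\sigma=1$. Then $M_0$ induces $x=k$, whose objective under $\mathrm{CVaR}_\beta$ is at least $-tk+\alpha h$ for large $k$. Since $(|z|-a)^+\le z^2/(4a)$, the order $k-h/\sqrt t$ has objective at most $-tk+h\sqrt t\,(1+1/(4\beta))$. Letting $t\downarrow0$ gives $\mathcal C(M_0)\ge\alpha$.

Sharing the operational data with the forecaster does not help an efficient method.

**Theorem 2 (Optimality among efficient methods).** Fix $s$, a risk measure satisfying Assumption 2, and $\kappa'<\kappa_\alpha$. Suppose a polynomial-time algorithm receives a rational instance and an integer $k$ in binary, and returns $x\in\mathcal X(kb)$. Suppose also that
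$$\mathrm{Reg}_k(x)\le\kappa'k^{s/2}L^\top\sigma$$
whenever $\log k$ exceeds some fixed polynomial in the size of the instance. Then P = NP. This remains true for instances with one nonzero entry per column of $H$.

**Corollary 1 (Value-at-Risk).** For $\mathrm{VaR}_\beta$ with $\beta\in(0,1)$ and $\alpha=\sqrt{(1-\beta)/\beta}$, the point forecast $d_l$ has regret at most $\kappa_\alpha hL^\top\sigma$ for every $k$. Theorem 2 also holds for this risk measure.

### 4.2. Proof of Theorem 1

#### 4.2.1. A Lower Bound

We offer the operations team a flexible technology and a slightly cheaper imitation. The imitation fails on a few hidden demand patterns. Every forecast either misses these patterns or causes overinvestment.

**Proposition 2 (Lower bound).** For every $\kappa'<\kappa_\alpha$ there is a finite family of instances, with common $\mu,\sigma,L$ and one nonzero entry per column of $H$, with the following property. For all large $k$ and every distribution $\mathbb Q$, some instance in the family has $\mathrm{Reg}_k(x)>\kappa'hL^\top\sigma$ for all decisions $x$ induced by $\mathbb Q$.

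For a given mechanism, one of these finitely many instances is selected for infinitely many $k$. This proves part (ii).

#### 4.2.2. An Upper Bound

**Proposition 3 (Uniform approximation).** Let $\mathbb Q$ be the forecast of $M^\star$. Then $F_{\mathbb Q}$ attains its minimum on $\mathcal X(kb)$. With $e_k$ as in Theorem 1,
$$F_{\mathbb Q}(x)\le\mathrm{Obj}_k(x)\le F_{\mathbb Q}(x)+\kappa_\alpha hL^\top\sigma+e_k\quad\text{for all }x\ge0.$$

The left inequality gives $F_{\mathbb Q}(x^{(k)})\le\mathrm{OPT}_k$, and the right inequality then bounds the regret. Together with $\mathrm{OPT}_k=kV_0+O(h)$, this proves part (i). ∎

## 5. Minimax Mechanisms for Wasserstein Ambiguity Sets

Now let $\mathcal A_k$ contain the distributions on the nonnegative orthant within 2-Wasserstein distance $\varepsilon h>0$ of a nominal distribution $\hat{\mathbb P}_k$. The nominal distribution lies on the same orthant, has mean $k\mu$, and has finite second moments. The mechanism $M^{\mathrm W}$ communicates the law of
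$$\Big(\hat d-\frac{\varepsilon h}{\sqrt\beta}\,\frac{L}{\|L\|}\Big)^+,\qquad\hat d\sim\hat{\mathbb P}_k.$$

**Theorem 3 (Exact constant, Wasserstein ambiguity).** Let $\varrho=\mathrm{CVaR}_\beta$ with $\beta\in(0,1]$. For every $k$, each decision induced by $M^{\mathrm W}$ satisfies
$$\mathrm{Reg}_k(x^{(k)})\le\frac1{4\sqrt\beta}\,k^{s/2}\varepsilon\|L\|.$$
Theorem 1(ii) and Theorem 2 hold with $L^\top\sigma$ replaced by $\varepsilon\|L\|$ and $\kappa_\alpha$ replaced by $1/(4\sqrt\beta)$. The former holds even for mechanisms that know $L$.

This forecast needs the direction of $L$ and may have as many atoms as $\hat{\mathbb P}_k$. In return, its guarantee does not involve the nominal covariance, unlike that of Lin et al. Under their scaling, this covariance is $O(k^s)$. Then (1) and (2) give $\mathrm{OPT}_k=kV_0+O(h)$, so the regret bound again yields a bound on the cost ratio.

## 6. Conclusion

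The worst-case convergence rate of decentralized forecasting is exactly $k^{s/2-1}$. An explicit forecast attains the best constant available to any mechanism and, unless P = NP, to any efficient algorithm. The lower bounds use instances of large dimension, so structured or low-dimensional classes may admit smaller constants. For risk measures such as mean-semideviation, we prove only the upper bound of Proposition 1, and the exact constant remains open.

## Appendix A. Proofs of Technical Results

### A.1. Upper Bounds for Moment-Based Ambiguity Sets

**Proof of Lemma 1.** For $d\ge0$, linear programming duality gives
$$g(x,d)=\max\{-x^\top u-d^\top v:\ u,v\ge0,\ A^\top u+H^\top v\ge p\}.$$
Replacing $v$ by $\min\{v,L\}$ preserves feasibility, since $H_{ij}L_i\ge p_j$ whenever $H_{ij}>0$. It does not lower the objective, so we may add the constraint $v\le L$. The resulting formula is finite for every real $d$ and has all the stated properties. ∎

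**Proof of Proposition 1.** Let $F_0(x)=c^\top x+g(x,k\mu)$. Its minimum over $\mathcal X(kb)$ is $kV_0$.

Under any $\mathbb P\in\mathcal A_k$, the variable $L^\top(k\mu-\tilde d)^+$ has mean at most $\frac12hL^\top\sigma$ and standard deviation at most $hL^\top\sigma$. The first inequality in (2) holds by the definition of $\alpha$. The point mass at $k\mu$ belongs to $\mathcal A_k$, so (1) gives
$$F_0\le\mathrm{Obj}_k\le F_0+(\tfrac12+\alpha)hL^\top\sigma.$$
It also gives $-L^\top(\overline d-k\mu)\le F_{\mathbb Q}-F_0\le L^\top(k\mu-\underline d)$. Both claims follow. ∎

**Proof of Proposition 3.** *Attainment.* The forecast is bounded, so all feasible recourse actions satisfy $Ay\le\bar x$ for some $\bar x$. The problem therefore reduces to minimizing
$$\varrho_{\mathbb Q}(g(x',\tilde d))+\min\{c^\top x:x\ge x',\ x\in\mathcal X(kb)\}$$
over $x'\in[0,\bar x]$. This function is lower semicontinuous, and the box is compact.

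*Left inequality.* The variable $D_i^+$ has mean at least $k\mu_i$ and standard deviation at most $h\sigma_i$. Multiplying each coordinate by $k\mu_i/\mathbb ED_i^+\le1$ produces a member of $\mathcal A_k$ and can only increase $g$.

*Right inequality.* Write $\zeta,\phi$ for $\zeta(U),\phi(U)$. Put $\bar g(z)=g(x,k\mu+hz\sigma)$ for scalar $z$, and define
$$\chi=r-\alpha-\frac\zeta r=\frac\alpha r\,\phi+\Big(1-\frac\alpha r\Big)(-\alpha).$$
Fix $\mathbb P\in\mathcal A_k$ and write $\tilde d_i=k\mu_i+h\sigma_iz_i$, with $\mathbb Ez_i=0$ and $\mathbb Ez_i^2\le1$. Couple $U$ with $\tilde d$ so that the risk equals $\mathbb E[\zeta g(x,\tilde d)]$. By (1),
$$\varrho_{\mathbb P}(g(x,\tilde d))\le\mathbb E[\zeta\bar g(\chi)]+h\sum_iL_i\sigma_i\,\mathbb E[\zeta(\chi-z_i)^+].\tag{4}$$
The inequality $\zeta(a-\zeta/r)^+\le ra^2/4$, applied with $a=r-\alpha-z_i$, yields
$$\mathbb E[\zeta(\chi-z_i)^+]\le\frac r4\big((r-\alpha)^2+1\big)=\frac{r^2(r-\alpha)}2=\kappa_\alpha.$$

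Next, $\mathbb E\zeta=1$ and $\mathbb E[\zeta\phi]=-\alpha$. Jensen's inequality gives $\bar g(-\alpha)\le\mathbb E[\zeta\bar g(\phi)]$. By convexity and the second formula for $\chi$, followed by (1),
$$\mathbb E[\zeta\bar g(\chi)]\le\mathbb E[\zeta\bar g(\phi)]\le\mathbb E[\zeta g(x,D^+)]+e_k,\qquad e_k:=\mathbb E[\zeta L^\top D^-].$$
Since $g(x,D^+)$ is nondecreasing in $U$, we have $\mathbb E[\zeta g(x,D^+)]=\varrho_{\mathbb Q}(g(x,\tilde d))$. This proves the right inequality.

*The error term.* Because $\mu>0$, $k/h\to\infty$ and $\zeta|\phi|$ is integrable, dominated convergence gives $e_k/h\to0$. If $\zeta$ is bounded, then $D\ge0$ for large $k$.

Under CVaR, $\chi=\phi=-\alpha$ wherever $\zeta>0$, so $F_{\mathbb Q}(x)=c^\top x+g(x,d_l)$. Apply (1) with $d'=d_l$, and note that $(d_l-d)^+=(k\mu-\alpha h\sigma-d)^+$ for $d\ge0$. This gives (4) with $g(x,d_l)$ as its first term, so no error term is needed. ∎

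### A.2. Lower Bounds for Moment-Based Ambiguity Sets

#### A.2.1. A Class of Instances

**Constants.** Fix $\kappa'<\kappa_\alpha$. The function $\sqrt{r^2t-t^2}-\alpha t$ equals $\kappa_\alpha$ at $t=r(r-\alpha)/2\in(0,1)$. We can therefore choose a rational $t\in(0,1)$ and $\eta>0$ with
$$\psi-\alpha t-3\eta>\kappa',\qquad\psi:=\sqrt{r^2t-t^2}.\tag{5}$$
Fix an integer $m$ and a set $J\subset\mathbb Z_m$ with $|J|=tm$.

For $Y\ge0$ and $N>0$, we have $\varrho(Y)\le N\,\mathbb EY+\|(\zeta(U)-N)^+\|_2\|Y\|_2$. Hence there is $\Gamma\ge1$ such that
$$Y\ge0,\quad\mathbb EY\le\frac1{4\Gamma},\quad\|Y\|_2\le1\quad\Longrightarrow\quad\varrho(Y)\le\frac\eta4.\tag{6}$$
Choose a rational $\delta\in(0,1)$ with $6\Gamma\delta\le\eta/4$, and set $\Lambda=\psi/\delta$. None of these constants depends on the instances below.

**Definition 1 (Module).** A *module* on $n$ markets consists of:

- a finite set $\mathcal R$ of *parts*, partitioned into $B$ blocks;
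- a list of nonempty *kits* $K\subseteq\mathcal R$ with prices $p_K>0$, in which every block appears with price 1;
- sets $S_1,\dots,S_n\subseteq\mathcal R$.

Weights $w\ge0$ on $\mathcal R$ are *admissible* if $w(K)\ge p_K$ for all kits. Their *excess* is $\Delta(w)=w(\mathcal R)-B\ge0$. Every block then has weight in $[1,1+\Delta(w)]$.

The module *accepts* $v\in\mathbb R^n$ if some admissible $w$ with zero excess has $w(S_i)=v_i$ for all $i$. It is *rigid* if every admissible $w$ satisfies
$$\frac1n\sum_i(w(S_i)-t)^+\le\delta+\frac{3\Delta(w)}\delta.$$

The accepted vectors form a convex set. A *balanced family* is a list $v^j\in\{0,1\}^n$, $j\in\mathbb Z_m$, whose members each have $tn$ ones and whose average is $t\mathbf 1$.

**The instance.** Take $T$ modules with disjoint parts, each accepting $t\mathbf 1$. The first stage has three kinds of resources.

- Each market has a *stock*, free up to $2k$ units.
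- Each part is free up to $k$ units.
- Each pair of a market $i$ and a module $\ell$ has a *permit*. The $n$ permits of module $\ell$ have a common unit cost in $\{\delta,2\delta\}$ and must be bought in a common quantity $\lambda_\ell$. We require $n\sum_\ell\lambda_\ell\le k$.

These constraints have the form $Gx\le kb$ with $b\ge0$. Let $x(\lambda)$ denote the decision with permit levels $\lambda$ and all free resources at their limits. The second-stage activities are as follows.

| Activity | Uses one unit of | Price |
|---|---|---|
| sale $i$ | stock $i$ | $1$ |
| bundle | every stock | $(1-t)n$ |
| kit $K$ | every part in $K$ | $p_K$ |
| exchange $(i,\ell)$ | stock $i$, permit $(i,\ell)$, every part in $S_i$ of module $\ell$ | $1$ |

Sale $i$ uses one unit of demand $i$, and $\mu_i=\sigma_i=1$. Every other activity uses an extra demand $0$ at a rate equal to its price. Thus $d_0$ caps the total non-sale revenue. We set $\sigma_0=0$ and take $\mu_0$ at least twice the sum of all prices. No activity can exceed level $2k$, so the cap is redundant when $d_0=k\mu_0$.

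Each column of $H$ has one nonzero entry, Assumption 1 holds, $L=\mathbf 1$, and $L^\top\sigma=n$.

**Lemma 2 (Two sources of regret).** There is a polynomial $k_0(n)$ such that the following holds for $k\ge k_0(n)$. Suppose module $\ell$ is rigid. A feasible $x$ has $\mathrm{Reg}_k(x)>\kappa'hn$ in each of these cases:

(a) $\sum_{\ell'}\lambda_{\ell'}\ge\Lambda h$;

(b) $\lambda_\ell\le\eta h$, and all other modules accept every member of a common balanced family.

**Proof.** Take $k$ large enough that $k/h\ge6n\Gamma/\delta$. Write $d_i=k+hz_i$ for $1\le i\le n$, and put $\Pi=(2-t)n+\sum_{\ell'}B_{\ell'}$.

Give demand $0$ the dual price zero. Let $u,v,w,o\ge0$ be the dual prices of stocks, the other demands, parts and permits. Dual feasibility means that $w$ is admissible in every module and that
$$u_i+v_i\ge1,\qquad\sum_iu_i\ge(1-t)n,\qquad u_i+o_{i\ell'}+w(S_i^{\ell'})\ge1.$$

*Step 1: an upper bound on $\mathrm{OPT}_k$.* Use $x(\lambda)$ with $\lambda_\ell=2\Gamma h$ and all other levels zero. As in Lemma 1, it suffices to consider dual solutions with $v\le\mathbf 1$. Define the nonnegative slacks
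$$a_i=u_i+v_i-1,\qquad a_0=\sum_iu_i-(1-t)n,\qquad\bar a=a_0+\sum_{i\ge1}a_i.$$
Let $\Delta$ be the excess in module $\ell$. The dual objective is at most
$$-k\Pi-hz^\top v-k(\bar a+\Delta)-2\Gamma h\sum_io_{i\ell}.\tag{7}$$
We have $v_i\le w(S_i^\ell)+o_{i\ell}+a_i$ and $\sum_i(v_i-t)=\sum_{i\ge1}a_i-a_0$. Rigidity gives
$$\sum_i|v_i-t|=2\sum_i(v_i-t)^+-\sum_i(v_i-t)\le2\sum_io_{i\ell}+\bar a+2n\delta+\frac{6n\Delta}\delta.$$
By the choice of $k$, expression (7) is at most $-k\Pi-hz^\top v-\Gamma h\big(\sum_i|v_i-t|-2n\delta\big)$. Since $|v_i-t|\le1$,
$$g(x(\lambda),d)\le-k\Pi+hn\big(-t\bar z+Y+2\Gamma\delta\big),\tag{8}$$
where $\bar z=\frac1n\sum_iz_i$ and $Y=\frac1n\sum_i(|z_i|-\Gamma)^+$.

Every distribution in $\mathcal A_k$ has $\mathbb E\|z\|^2\le n$. Together with $(|z_i|-\Gamma)^+\le z_i^2/(4\Gamma)$, this shows that $Y$ satisfies the hypotheses of (6). Also $\varrho(-\bar z)\le\alpha$ by (2). The permits cost at most $4\Gamma\delta hn$. Subadditivity now yields
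$$\mathrm{OPT}_k\le-k\Pi+hn(\alpha t+\eta/2).\tag{9}$$

*Step 2: case (a).* Take $v=t\mathbf 1$, $u=\mathbf 1-v$ and $o=0$. In each module use weights that accept $t\mathbf 1$. Weak duality gives $g(x,k\mu)\ge-k\Pi$. The permits cost at least $\delta n\Lambda h=hn\psi$, so $\mathrm{Obj}_k(x)\ge-k\Pi+hn\psi$. Now apply (5) and (9).

*Step 3: case (b).* For a member $v^j$ of the family, take $u=\mathbf 1-v^j$. In module $\ell$ use zero-excess weights and $o_{i\ell}=1$. In the other modules use weights that accept $v^j$ and zero permit prices. Weak duality gives
$$g(x,d)\ge-k\Pi-hz^\top v^j-n\lambda_\ell\quad\text{for every }j.$$
Let $\tilde\jmath$ be uniform on $\mathbb Z_m$ and independent of $U$. Put $N=\psi k/h$ and $\zeta_N=\min\{\zeta(U),N\}$, and choose
$$z=\big(t\,\mathbb E[\zeta_N]\,\mathbf 1-\zeta_Nv^{\tilde\jmath}\big)/\psi.$$
Then $k+hz_i\ge0$ and $\mathbb Ez_i=0$. Truncation does not increase variance, so $\mathrm{Var}(z_i)\le\mathrm{Var}(\zeta(U)v_i^{\tilde\jmath})/\psi^2=1$. This demand distribution therefore lies in $\mathcal A_k$.

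The variable $-z^\top v^{\tilde\jmath}/n=t(\zeta_N-t\mathbb E\zeta_N)/\psi$ has risk
$$\frac t\psi\big(\mathbb E[\zeta(U)\zeta_N]-t\,\mathbb E\zeta_N\big)\longrightarrow\frac{t(r^2-t)}\psi=\psi.$$
The convergence does not depend on $n$. Once $k$ exceeds a constant, $\mathrm{Obj}_k(x)\ge-k\Pi+hn(\psi-2\eta)$. Again apply (5) and (9). ∎

#### A.2.2. Proof of Proposition 2

Let $n$ be a multiple of $m$ with $\sqrt n\ge rm\Lambda/(2\delta\eta)$. We use two kinds of one-block modules.

The *flexible module* has parts $\{1,2\}$, one extra kit $\{2\}$ of price $1-t$, and $S_i=\{1\}$ for all $i$. It accepts $t\mathbf 1$. It is rigid because admissible weights satisfy $w_1\le t+\Delta(w)$.

For an *imitation*, index the markets by pairs $(a,e)\in\{1,\dots,n/m\}\times\mathbb Z_m$ and fix $f\in\mathbb Z_m^{n/m}$. Its parts are $\mathbb Z_m$, its only kit is the block, and $S_{(a,e)}=\{j:f_a+e+j\in J\}$. Putting unit weight on part $j$ shows that it accepts the vector $v^j$ with $v_i^j=1\{j\in S_i\}$. These vectors form a balanced family, so it also accepts $t\mathbf 1$.

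In all our instances, module 1 is flexible with permit cost $2\delta$, and module 2 has permit cost $\delta$. Module 2 is flexible in instance $\mathcal I_\circ$ and is the imitation with parameter $f$ in instance $\mathcal I_f$. We use one sufficiently large $\mu_0$ throughout. Fix $k\ge k_0(n)$ and any $\mathbb Q$.

*Step 1: a common relaxation.* Let $-g^*(\lambda,d)$ be the maximum of
$$\sum_{i=1}^ny_i+\min\Big\{d_0,\ 2k+(1-t)\Big(ny_0+\sum_{i=1}^nq_i\Big)\Big\}$$
subject to $0\le y_i\le d_i$, $y_0\ge0$, $0\le q_i\le\lambda$ and $y_i+y_0+q_i\le2k$. The variables $y_i$, $y_0$ and $q_i$ represent sales, bundles and exchanges. Define
$$\Phi(\lambda)=\delta n\lambda+\varrho_{\mathbb Q}(g^*(\lambda,\tilde d)).$$
The function $g^*$ is $n$-Lipschitz in $\lambda$, so $\Phi$ has a smallest minimizer $\lambda^*$ on $[0,k/n]$.

In any of the instances, value the parts by weights that accept $t\mathbf 1$. The available parts are worth at most $2k$. A kit earns at most the value of its parts, and an exchange earns that value plus $1-t$. Hence $g(x,d)\ge g^*(\lambda_1+\lambda_2,d)$, and
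$$F_{\mathbb Q}(x)\ge\Phi(\lambda_1+\lambda_2)+\delta n\lambda_1.\tag{10}$$

Choose a measurable optimal plan $(y,y_0,q)(d)$ for $g^*(\lambda^*,d)$, and put $\bar q=\sum_iq_i\le k$. This plan does not depend on $f$. We implement it under $x(0,\lambda^*)$. Module 1 sells $k$ block kits, and module 2 performs the exchanges. If non-sale revenue exceeds $d_0$, all non-sale activities are scaled down.

*Step 2: the case $\lambda^*\ge\Lambda h$.* In $\mathcal I_\circ$, module 2 can also sell $k-\bar q$ block kits and $\bar q$ kits $\{2\}$. Its total revenue is then $k+(1-t)\bar q$. So the relaxation is attained, and $\min F_{\mathbb Q}=\Phi(\lambda^*)$.

By (10), the sum $\lambda_1+\lambda_2$ of any induced decision minimizes $\Phi$. It is therefore at least $\lambda^*\ge\Lambda h$, and Lemma 2(a) applies.

*Step 3: the case $\lambda^*<\Lambda h$.* In $\mathcal I_f$, the exchanges use $\bar q_j=\sum_{i:j\in S_i}q_i\le k$ units of part $j$. Module 2 can also sell $k-\max_j\bar q_j$ block kits. The plan falls short of the relaxation by at most
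$$\xi_f(d)=\max_j(\bar q_j-t\bar q)\ge0.$$
For fixed $d$ and uniform $f$, each $\bar q_j$ has mean $t\bar q$ and is a sum of $n/m$ independent terms in $[0,m\lambda^*]$. Hence
$$\mathbb E_f\,\xi_f(d)^2\le\sum_j\mathrm{Var}_f(\bar q_j)\le m^2n(\lambda^*)^2/4.$$
By Fubini's theorem, some $f$ has $\|\xi_f\|_2\le m\sqrt n\,\Lambda h/2$ under $\mathbb Q$. For this $f$, subadditivity and (2) give
$$\min F_{\mathbb Q}\le\Phi(\lambda^*)+rm\sqrt n\,\Lambda h/2.$$
By (10) and the choice of $n$, every induced decision in $\mathcal I_f$ has $\lambda_1\le\eta h$. Lemma 2(b) applies. ∎

#### A.2.3. Proof of Theorem 2

We use two published results.

**Label Cover** (Arora et al. 1998, Raz 1998). For every $\gamma>0$ there are a finite alphabet $\Sigma$ and a polynomial-time map from Boolean formulas to bipartite multigraphs with maps $\pi_e:\Sigma\to\Sigma$ on their edges. A labeling satisfies $e$ if $\pi_e$ sends the left label to the right label. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies at most a fraction $\gamma$ of them.

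**Membership comparability** (Beigel et al. 1995, Ogihara 1995). Suppose that, for some fixed $T$, a polynomial-time function maps any $T$ formulas to a vector in $\{0,1\}^T$ different from their satisfiability vector. Then P = NP.

Fix $\gamma=\delta^4$ and an integer $T\ge\Lambda/\eta$. Given $T$ formulas, form their Label Cover graphs, with edge sets $E_1,\dots,E_T$.

*Step 1: construction.* The markets are the pairs $(\mathbf e,f)$ with $\mathbf e\in E_1\times\dots\times E_T$ and $f:\Sigma^T\to\mathbb Z_m$. Module $\ell$ has permit cost $\delta$ and two kinds of blocks:

- a block $\{\nu\}\times\Sigma$ for each vertex $\nu$ of graph $\ell$;
- a block $\{\mathbf e\}\times\Sigma^T\times\mathbb Z_m$ for each tuple $\mathbf e$.

Part $(\mathbf e,\mathbf a,j)$ *proposes* label $a_\ell$ for the left endpoint of $e_\ell$ and label $\pi_{e_\ell}(a_\ell)$ for its right endpoint.

For each $\mathbf e$, each endpoint $\nu$ of $e_\ell$, and each label $a$, add a kit of price 1. It consists of $(\nu,a)$ and all parts of block $\mathbf e$ that do not propose $a$ for $\nu$. Finally, set
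$$S_{(\mathbf e,f)}=\{(\mathbf e,\mathbf a,j):f(\mathbf a)+j\in J\}.$$
Since $T$, $\Sigma$ and $m$ are fixed, the construction takes polynomial time.

*Step 2: satisfiable formulas.* Label all $T$ graphs, satisfying every edge of a graph whenever this is possible. Let $\mathbf a(\mathbf e)$ list the labels of the left endpoints of $\mathbf e$. The vectors
$$v^j_{(\mathbf e,f)}=1\{f(\mathbf a(\mathbf e))+j\in J\},\qquad j\in\mathbb Z_m,$$
form a balanced family.

Suppose formula $\ell$ is satisfiable. Put unit weight on $(\nu,\text{label of }\nu)$ for each $\nu$ and on $(\mathbf e,\mathbf a(\mathbf e),j)$ for each $\mathbf e$. Every kit contains a weighted part, and the excess is zero. Thus module $\ell$ accepts every $v^j$, and hence $t\mathbf 1$.

*Step 3: unsatisfiable formulas.* Suppose formula $\ell$ is unsatisfiable. We show that module $\ell$ is rigid. Let $w$ be admissible with excess $\Delta$, and put
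$$\omega_{\mathbf e}=\max_{\mathbf a}\sum_jw(\mathbf e,\mathbf a,j).$$
Block $\mathbf e$ has weight at most $1+\Delta$. By the kit constraints, $w(\nu,a)$ is at least the weight in that block proposing $a$ for $\nu$, minus $\Delta$. So the two labels proposed by a maximizing $\mathbf a$ each have weight at least $\omega_{\mathbf e}-\Delta$.

Label the vertices independently, with probabilities proportional to $w$. Edge $e_\ell$ is satisfied with probability at least $\big((\omega_{\mathbf e}-\Delta)^+/(1+\Delta)\big)^2$. The average of this quantity over $\mathbf e$ is at most $\gamma=\delta^4$. By Cauchy–Schwarz,
$$\mathbb E_{\mathbf e}\,\omega_{\mathbf e}\le\Delta+(1+\Delta)\delta^2.\tag{11}$$

Now fix $\mathbf e$ and draw $f$ uniformly. Then $w(S_{(\mathbf e,f)})$ is a sum of independent terms, one for each $\mathbf a$, each in $[0,\omega_{\mathbf e}]$. Its mean lies in $[t,t(1+\Delta)]$, so its variance is at most $\omega_{\mathbf e}(1+\Delta)$. Therefore
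$$\mathbb E_f\big(w(S_{(\mathbf e,f)})-t\big)^+\le\Delta+\sqrt{\omega_{\mathbf e}(1+\Delta)}\le\Delta+\frac{\delta(1+\Delta)}2+\frac{\omega_{\mathbf e}}{2\delta}.$$
By (11), the average over $\mathbf e$ is at most $\Delta+\delta(1+\Delta)+\Delta/(2\delta)\le\delta+3\Delta/\delta$. This is rigidity.

*Step 4: excluding a vector.* Test by linear programming whether each module accepts $t\mathbf 1$. If one does not, its formula is unsatisfiable by Step 2, and we output the all-ones vector.

Otherwise, run the assumed algorithm on the instance built from these modules. Choose $k$ above both $k_0(n)$ and the algorithm's threshold; such a $k$ has polynomially many bits. Let $\ell$ minimize $\lambda_\ell$ in the returned decision. Output the vector stating that formula $\ell$ is the only unsatisfiable one.

Suppose this vector were correct. Then module $\ell$ would be rigid, and the other modules would accept a common balanced family. Either $\sum_{\ell'}\lambda_{\ell'}\ge\Lambda h$, or $\lambda_\ell\le\Lambda h/T\le\eta h$. In both cases Lemma 2 contradicts the algorithm's guarantee. The output therefore always differs from the satisfiability vector, and P = NP. ∎

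#### A.2.4. Proof of Corollary 1

Recall that $\mathrm{VaR}_\beta(Y)=\inf\{a:\mathbb P(Y\le a)\ge1-\beta\}\le\mathrm{CVaR}_\beta(Y)$. Proposition 3 gives
$$\mathrm{Obj}_k(x)\le c^\top x+g(x,d_l)+\kappa_\alpha hL^\top\sigma.$$
For $\beta'\in(\beta,1)$, let $\alpha'$ be the corresponding coefficient. The rescaled $\mathrm{CVaR}_{\beta'}$ forecast from the proof of Proposition 3 lies in $\mathcal A_k$. It puts mass at least $\beta'$ at or below $(k\mu-\alpha'h\sigma)^+$. Letting $\beta'\downarrow\beta$ gives $\mathrm{Obj}_k(x)\ge c^\top x+g(x,d_l)$, and the regret bound follows.

In Lemma 2, Step 1 remains valid because VaR is at most CVaR, and Step 2 is unchanged. In Step 3, construct $z$ using the spectrum of $\mathrm{CVaR}_{\beta'}$ and $\psi'=\sqrt{t/\beta'-t^2}$. For large $k$, the $\mathrm{VaR}_\beta$ of $-z^\top v^{\tilde\jmath}/n$ equals $\psi'$. This exceeds $\psi-\eta$ when $\beta'$ is close to $\beta$. The proof of Theorem 2 uses the risk measure only through Lemma 2. ∎

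### A.3. Proofs for Wasserstein Ambiguity Sets

**Proof of Theorem 3.** Here $r=\beta^{-1/2}$. Put $a=r\varepsilon h$, $e=L/\|L\|$ and $\underline d=(\hat d-ae)^+$. Let $\mathbb Q$ be the law of $\underline d$.

*The regret bound.* Couple $U$ with $\hat d$ so that $\mathbb E[\zeta(U)g(x,\underline d)]$ is the risk of $g(x,\underline d)$. Move $\hat d$ to $\underline d$ only on the event $U>1-\beta$. The mean squared displacement is at most $\beta a^2=(\varepsilon h)^2$, so the new distribution lies in $\mathcal A_k$. Since $\zeta$ vanishes outside that event, its risk is at least $\mathbb E[\zeta(U)g(x,\underline d)]$. Hence $F_{\mathbb Q}\le\mathrm{Obj}_k$.

Conversely, couple any $\tilde d\sim\mathbb P\in\mathcal A_k$ optimally with $\hat d$. Because $\tilde d\ge0$,
$$L^\top(\underline d-\tilde d)^+\le\|L\|\sum_ie_i\big(|\hat d_i-\tilde d_i|-ae_i\big)^+\le\frac{\|L\|}{4a}\|\hat d-\tilde d\|^2.$$
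For $Y\ge0$, $\mathrm{CVaR}_\beta(Y)\le r^2\,\mathbb EY$. Subadditivity and (1) give $\mathrm{Obj}_k\le F_{\mathbb Q}+r\varepsilon h\|L\|/4$. The regret bound follows as in Section 4.2.2.

*The lower bounds.* Use the instances of Section A.2.1, with the point mass at $k\mu$ as nominal distribution and $\varepsilon=\sqrt n$. Given $\kappa'<r/4$, take $t=1/4$ and $\psi=r\sqrt t$, so that $\psi-rt=r/4$. Choose $\eta>0$ with $r/4-3\eta>\kappa'$, and then $m,J,\Gamma,\delta,\Lambda$ as before. We check that Lemma 2 holds when $\sqrt n\ge2r/\eta$.

In Step 1 we still have $\mathbb E\|z\|^2\le n$, and now $\varrho(-\bar z)\le r$. Demand $0$ may vary. By (1), this adds at most $(k\mu_0-d_0)^+$ to (8), a term with risk at most $rh\sqrt n\le hn\eta/2$. Thus
$$\mathrm{OPT}_k\le-k\Pi+hn(rt+\eta).$$
Step 2 is unchanged. In Step 3 take $d_0=k\mu_0$ and $z=-\zeta_Nv^{\tilde\jmath}/\psi$. Demand is nonnegative, and $\mathbb E\|z\|^2\le r^2tn/\psi^2=n$. The risk of $-z^\top v^{\tilde\jmath}/n$ tends to $tr^2/\psi=\psi$. Both cases of the lemma therefore give regret at least $hn(r/4-3\eta)>\kappa'hn$.

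The proofs of Proposition 2 and Theorem 2 use the ambiguity set only through Lemma 2, and all their instances have $L=\mathbf 1$. In both proofs, $n$ can be made an arbitrarily large perfect square. In the second, this is done by repeating all markets equally often, which preserves rigidity, acceptance and balance. Then $\varepsilon$ is an integer and $\varepsilon\|L\|/n=\sqrt{1+1/n}\to1$. Since $\kappa'<r/4$ was arbitrary, both lower bounds follow. ∎
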